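# Learning Marginally Stable and Unstable Dynamics from Bilinear Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a linear system whose hidden state is seen through one scalar per step, a bilinear form in the state and a random input. Existing guarantees need strict stability. Fixed filters of the outputs cannot cancel a growing state, because every output probes it in a new direction. We remove the stability assumption by passing imputed outputs through a cascade of online regressions. For every marginally stable system, with arbitrary Jordan structure and finite-variance noise, the cascade learns the Markov parameters from one trajectory, in polynomial time and at rate $1/\sqrt T$. With $n$ states, $p\le n$ Gaussian inputs and $\|A^t\|\le(1+t)^{k-1}$, its squared error for a fixed number of Markov parameters is of order $p^2(\sigma_z^2+\sigma_w^2pn^{2k-1})/T$. We prove a matching lower bound. We also give well-conditioned systems that need $e^{\Omega(\sqrt n)}$ bilinear observations but only $O(n^2)$ linear ones. Finally, a second, non-convex estimator attains the rate $1/\sqrt T$ for every system, including explosive ones.

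## 1 Introduction

A recommender learns about a user only through the items it shows, and those items also change the user's preferences. The same situation arises whenever a probe both measures and disturbs a hidden quantity. Sattar, Jedra and Dean [1] model it as a linear system with a bilinear output, and they bound the sample complexity of learning that system when $\rho(A)<1$.

Strict stability excludes drifting preferences, lasting effects, seasonal cycles and mechanical integrators. The first question left open in [1] is how to learn systems with $\rho(A)=1$. The 2026 tutorial [2, §5.1] still assumes strict stability for this model and records the extension as open. Work on the unactuated model [3], on bilinear transitions [4] and on bandits with latent dynamics [5, 6] also relies on stability.

For *linear* observations, marginal stability is well understood [7, 8, 9, 10]. In particular, Bakshi, Liu, Moitra and Yau [10] obtain polynomial time and sample complexity when the observability and controllability matrices are well conditioned. These methods cancel the growing state with a fixed combination of past outputs. In the bilinear model, the cancelling combination changes with the recent probes. Multiplying the output by the probe gives an unbiased linear observation, but its noise is as large as the signal.

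We show that this noise can be reduced step by step. A predictor of the hidden linear output yields an imputation whose noise is proportional to the *prediction error*. A filter of small norm then turns these imputations into a better predictor.

Several ingredients have precedents. The imputation is a control variate as in [11], and its iteration resembles the golfing scheme [12] and extended least squares [13]. Our regression abstains as in [14] and caps leverage as in [15]. Small-norm filters for deterministic recurrences come from the adaptive denoising theory of Juditsky and Nemirovski [16, 17]. The contraction is a mean-square small-gain argument, as in control over fading channels [18]. Confidence is boosted by the median method in [19].

**Contributions:** All results concern a single trajectory with i.i.d. inputs. We use no resets, feedback or input design.

- **Marginally stable systems:** We give a polynomial-time estimator with error $O(1/\sqrt T)$ and no logarithm of $T$ (Theorem 3.1). This answers the question of [1]. The method also predicts outputs online (Theorem 3.2).
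- **Minimax rate and separation:** For a fixed growth order and number of Markov parameters, the dependence on $n,p,T$ and both noise levels is optimal (Theorem 3.3). The polynomial guarantee of [10] has no analogue for bilinear observations (Theorem 3.4).
- **Explosive systems:** The rate $1/\sqrt T$ is attainable at every spectral radius (Theorem 3.5).

Section 4 recovers the state-space matrices, Section 5 proves the main results, and Section 6 discusses their limits.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\rho(\cdot)$ for the spectral radius. The symbol $\lesssim$ hides an absolute constant. A subscript, as in $\lesssim_k$ or $\asymp_k$, lists what the hidden constants may depend on.

## 2 Problem Formulation

We observe $\{(u_t,y_t)\}_{t=0}^{T-1}$ from

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=u_t^\top Cx_t+z_t,\tag{2.1}$$

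where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$ and $y_t\in\mathbb R$. The goal is to estimate the first $L$ Markov parameters,

$$G=[\,CB\ \ CAB\ \cdots\ CA^{L-1}B\,].$$

Let $F=[\,C\ \ CA\ \cdots\ CA^{L-1}]$. Let $\bar u_t$ stack $u_t,\dots,u_{t-L+1}$, and define $\bar w_t$ likewise. For $t\ge L$, the hidden linear output satisfies

$$h_t:=Cx_t=f_t+G\bar u_{t-1}+F\bar w_{t-1},\qquad f_t:=CA^Lx_{t-L}.\tag{2.2}$$

Strict stability makes the free response $f_t$ negligible for large $L$. Here it can grow without bound, so we predict it. Let $\mathcal F_t$ be generated by $x_0$ and $\{u_i,w_i,z_i\}_{i<t}$.

### 2.1 Estimation from Imputed Outputs

Consider a segment of the trajectory, with times renumbered $0,\dots,N-1$. A *predictor* is a sequence of $\mathcal F_{t-L}$-measurable pairs $(\chi_t,\hat f_t)$ computed from the data. It answers $\hat f_t$ if $\chi_t=1$ and abstains if $\chi_t=0$. It always abstains for $t<L$.

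Given a pilot estimate $D$ of $G$, define at answered times

$$\hat h_t=\hat f_t+D\bar u_{t-1},\qquad \xi_t=\hat h_t+u_t(y_t-u_t^\top\hat h_t).\tag{2.3}$$

We call $\xi_t$ the *imputed output*. The associated estimate is

$$\hat G=D+\frac{1}{\sum_t\chi_t}\sum_t\chi_t(\xi_t-\hat h_t)\bar u_{t-1}^\top,\tag{2.4}$$

with $\hat G=D$ if no time is answered.

### 2.2 The Regression Cascade

The algorithm has parameters $\alpha,\lambda,m,K,\Lambda$, fixed in Section 3, and a failure probability $\delta\in(0,1)$.

**Selective regression.** A learner starts from $S=\lambda I$ and $\Theta=0$. Given features $\phi$, it answers $\Theta\phi$ if $\phi^\top S^{-1}\phi\le\alpha$, and declines otherwise. In either case it then receives a label $Y$ and performs, in order,

$$\omega=\min\Big\{1,\frac{\alpha}{\phi^\top S^{-1}\phi}\Big\},\quad S\leftarrow S+\omega\phi\phi^\top,\quad \Theta\leftarrow\Theta+\omega(Y-\Theta\phi)\phi^\top S^{-1}.$$

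**Cascade.** Stage $0$ answers $\hat f^0_t=0$ at every $t\ge L$. Let $\xi^j_t$ be the imputed outputs of stage $j$. Call $t\ge L+m$ *active* for stage $j+1$ if stage $j$ answers at $t$ and at $t-L-1,\dots,t-L-m$.

Stage $j+1$ has one learner for each residue of $t$ modulo $L+1$. At an active time, that learner uses

$$\phi_t=(\xi^j_{t-L-i},\,u_{t-L-i})_{i=1}^m\in\mathbb R^{2pm},\qquad Y_t=\xi^j_t-D\bar u_{t-1}.$$

Its answer is $\hat f^{j+1}_t$. The stage abstains if $t$ is inactive or the learner declines. The learner's earlier labels come from times at most $t-L-1$, so by induction every stage is a predictor.

**Rounds.** A round takes a pilot and $b$ consecutive segments. On each segment it restarts the cascade and computes (2.4) from stage $K$. It returns the estimate that is the center of the smallest Frobenius ball containing more than half of the $b$ estimates.

Start from $D=0$ and use each round's output as the next pilot, always on fresh data. First run $9\Lambda$ rounds with $b=10\Lambda$ and segment length $\lfloor T/(180\Lambda^2)\rfloor$. Then run one round with $b=2\lceil\log_2(3/\delta)\rceil$ and segment length $\lfloor T/(2b)\rfloor$, and return its output.

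## 3 Main Results on Learning Markov Parameters

### 3.1 Error Bounds without Strict Stability

**Assumption 1** (Inputs and noise). The variables $x_0,u_t,w_t,z_t$ are mutually independent and square integrable. The inputs are i.i.d. and centered, with identity covariance and $\mathbb E(v^\top u_t)^4\le\kappa$ for all unit $v$. The noises are centered, with $\mathbb Ew_tw_t^\top\preceq\Sigma_w$ and $\mathbb Ez_t^2\le\sigma_z^2$.

Necessarily $\kappa\ge1$. Gaussian and Rademacher inputs admit $\kappa=3$.

**Assumption 2** (Growth). A known number $R\ge\max\{T,1/\delta,3\}$ bounds each of $\max_{t\le T}\|A^t\|$, $\|B\|$, $\|C\|$, $\|\Sigma_w\|$, $\sigma_z^2$ and $\mathbb E\|x_0\|^2$.

We pay only for $\log R$. If $\rho(A)\le1$, the Schur form gives $\|A^t\|\le(1+t(1+\|A\|))^{n-1}$. The dynamics then contribute only $O(n\log(T(1+\|A\|)))$ to $\log R$.

The algorithm uses

$$\Lambda=\lceil\log_2R\rceil,\quad s=L+\lceil32\kappa\rceil,\quad \tau=6ns,\quad m=20\tau\Lambda,\quad K=18\Lambda,\quad \alpha=\frac1{8\kappa p},\quad\lambda=R^{-12}.$$

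Put $N_0=c_0n^2p^3s^5\Lambda^5$, where $c_0$ is a large absolute constant. Our bounds involve

$$V=\sum_{t=0}^{T-1}e^{-t/\tau}\|CA^t\Sigma_w^{1/2}\|_F^2,\qquad \sigma_{\rm eff}^2=\sigma_z^2+\kappa(V+1/R).$$

**Theorem 3.1** (Learning Markov Parameters). *Under Assumptions 1 and 2, let $L\ge1$ and $T\ge360\Lambda^2N_0$. With probability at least $1-\delta$, the algorithm of Section 2.2 returns $\hat G$ with*

$$\|\hat G-G\|_F\lesssim\sigma_{\rm eff}\sqrt{\frac{p^2L\log(2/\delta)}{T}}.$$

*It uses $O(Tn^2p^2s^2\Lambda^3)$ arithmetic operations.*

The quantity $V$ is the output noise variance of the damped system $e^{-1/(2\tau)}A$. It is bounded uniformly in $T$ whenever $\rho(A)\le1$. Thus a marginally stable system is learned as if it had a stability margin of order $1/(n(L+\kappa))$.

For such systems the required trajectory length is polynomial in $n,p,L,\kappa$ and logarithmic terms. We need no observability, controllability or separation of eigenvalues. There is no truncation bias, so $L$ need not grow with $T$.

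With $L=0$, the terms involving $G,D,F$ disappear and the cascade predicts $Cx_t$ directly.

**Theorem 3.2** (Output Prediction). *Under Assumptions 1 and 2, let $L=0$ and $T\ge N_0$. Run one cascade on the whole trajectory and put $\hat y_t=u_t^\top\hat f_t^K$. The expected number of abstentions is $O(n^2p^2\kappa^4\Lambda^5)$, and*

$$\mathbb E\sum_t\chi^K_t(y_t-\hat y_t)^2\lesssim T(\sigma_z^2+V+1/R).$$

Both theorems are proved in Section 5.1.

### 3.2 Minimax Rate and Separation from Linear Observations

A horizon proportional to $n$ is unavoidable. Let $\mathcal C_k$ be the class of systems with $n$ states and $p$ inputs such that

$$\|B\|,\|C\|\le1,\qquad\|A^t\|\le(1+t)^{k-1}\quad\text{for all }t\ge0.$$

In this subsection $x_0=0$, $u_t\sim\mathcal N(0,I)$, $w_t\sim\mathcal N(0,\sigma_w^2I)$ and $z_t\sim\mathcal N(0,\sigma_z^2)$, with $\sigma_w,\sigma_z>0$.

**Theorem 3.3** (Minimax Rate). *Fix $k,L\ge1$, let $n\ge p\ge(k+1)(2k+3)$, and put*

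$$\sigma_k^2=\sigma_z^2+\sigma_w^2\,p\,n^{2k-1}.$$

*There are constants $c,c'>0$, depending only on $k$ and $L$, for which the following hold once $T$ exceeds a polynomial in $n,\sigma_w,\sigma_z,1/\sigma_z$.*

*(a) On every system in $\mathcal C_k$, the cascade estimator has $\|\hat G-G\|_F^2\le c'p^2\sigma_k^2/T$ with probability at least $9/10$.*

*(b) Every estimator has $\|\hat G-G\|_F^2\ge cp^2\sigma_k^2/T$ with probability at least $1/7$ on some system in $\mathcal C_k$.*

*(c) The expected loss in Theorem 3.2 is at most $c'T\sigma_k^2$ on $\mathcal C_k$. On some system in $\mathcal C_k$, every online predictor that answers at least $T/2$ times in expectation has expected loss at least $cT\sigma_k^2$, even if it knows $(A,B,C)$.*

Letting $k$ grow separates the two observation models.

**Theorem 3.4** (Separation). *Let $\sigma_w=\sigma_z=1$ and $n=p=(k+1)(8k+9)$ with $k\ge1$. There is a family of systems with $C=I$, one common $A$ satisfying $\rho(A)=1$ and $\|A\|\le2$, and all singular values of $B$ in $[1/4,1]$, with the following property. If $T\le4^k$, every estimator has $\|\hat B-B\|_F^2\ge1/128$ with probability at least $1/7$ on some member. From linear observations of $x_t$ in standard Gaussian noise, mean squared error $O(n^2/T)$ is attainable on the same family.*

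Here $4^k=e^{\Omega(\sqrt n)}$, and the family satisfies the conditions of [10] with constant condition numbers. Both theorems are proved in Section 5.2.

### 3.3 Explosive Systems

For a fixed $\rho(A)>1$, $\log R$ grows linearly in $T$, so Theorem 3.1 does not apply for large $T$. A different predictor in (2.4) covers this case.

**Theorem 3.5** (Arbitrary Spectral Radius). *Suppose Assumption 1 holds and $\bar\rho\ge\max\{1,\rho(A)\}$. There is an estimator, depending only on $n,p,L,\bar\rho$ and the input law, such that*

$$\mathbb P\Big(\|\hat G-G\|_F^2>\frac{c_{\rm sys}}{\delta T}\Big)\le\delta\qquad\text{whenever }T\ge c_{\rm sys}/\delta.$$

*The constant $c_{\rm sys}$ depends on the problem instance but not on $T$ or $\delta$.*

This estimator solves non-convex problems, and we make no efficiency claim for it. The proof is in Section 5.3.

## 4 Learning State-Space Parameters

Suppose $(A,B)$ is controllable, $(A,C)$ is observable and $L\ge2n$ is even. Let $\mathcal H$ be the Hankel matrix built from $G$, with $L/2$ block rows and $L/2+1$ block columns. Let $\varsigma>0$ be the $n$-th singular value of its first $L/2$ block columns. Let $(\bar A,\bar B,\bar C)$ and $(\hat A,\hat B,\hat C)$ be the Ho–Kalman realizations of $G$ and $\hat G$.

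We use the deterministic perturbation bound of [20], in the Frobenius form of [1, Theorem 4.1]. If $\|\hat G-G\|_F\le\varepsilon\le\varsigma/(2\sqrt{2L})$, then some orthogonal $O$ satisfies

$$\|\bar B-O^\top\hat B\|_F+\|\bar C-\hat CO\|_F\lesssim\sqrt{L/\varsigma}\;\varepsilon,\qquad\|\bar A-O^\top\hat AO\|_F\lesssim\frac{\sqrt L\,\|\mathcal H\|}{\varsigma^2}\,\varepsilon.\tag{4.1}$$

This bound does not use stability, so Theorem 3.1 gives the following.

**Corollary 4.1** (Balanced Realization). *In addition to the hypotheses of Theorem 3.1, suppose $T$ exceeds a large absolute multiple of $\sigma_{\rm eff}^2p^2L^2\log(2/\delta)/\varsigma^2$. With probability at least $1-\delta$, (4.1) holds with $\varepsilon\lesssim\sigma_{\rm eff}\sqrt{p^2L\log(2/\delta)/T}$.*

## 5 Proofs of Main Results

### 5.1 Analysis of the Cascade

We first state three supporting results, proved in Appendix A. Fix a segment of length $N$ and a deterministic pilot $D$. For a predictor, write

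$$\mathcal E=\sum_t\mathbb E\,\chi_t\|f_t-\hat f_t\|^2,\qquad\Delta=\|G-D\|_F,\qquad V_L=\sum_{t<L}\|CA^t\Sigma_w^{1/2}\|_F^2.$$

Note that $V_L\le2V$, since $L\le\tau/6$.

**Lemma 5.1** (Imputation). *Suppose Assumption 1 holds and $\mathcal E<\infty$. Put $e_t=\chi_t(h_t-\hat h_t)$ and $\eta_t=\chi_t(\xi_t-h_t)$.*

*(a) The vector $\eta_t$ is $\mathcal F_{t+1}$-measurable, and*

$$\mathbb E[\eta_t\mid\mathcal F_t]=0,\quad\mathbb E[\eta_t\eta_t^\top\mid\mathcal F_t]\preceq(\kappa\|e_t\|^2+\sigma_z^2)I,\quad\sum_t\mathbb E\|e_t\|^2\le\mathcal E+N(\Delta^2+V_L).$$

*(b) For $L\ge1$, the estimate (2.4) satisfies*

$$\mathbb E\Big[\Big(\sum_t\chi_t\Big)^2\|\hat G-G\|_F^2\Big]\lesssim p^2L\big(\kappa\mathcal E+N\sigma_z^2+N\kappa V_L\big)+N\kappa^2p^3L^3\Delta^2.$$

**Lemma 5.2** (Selective Regression). *Let $\alpha\le1$ and let $(\mathcal G_i)$ be a filtration. Suppose the event that step $i$ is active, the features $\phi_i\in\mathbb R^d$ and the target $f_i$ are $\mathcal G_i$-measurable. At active steps the label is $f_i+\nu_i$, where $\nu_i$ is $\mathcal G_{i+1}$-measurable, square integrable and centered given $\mathcal G_i$. For every deterministic $\Theta_\star$, the learner's answers $\hat f_i$ satisfy*

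$$\mathbb E\sum_{\rm answered}\|f_i-\hat f_i\|^2\le2\lambda\|\Theta_\star\|_F^2+2\,\mathbb E\sum_{\rm active}\|f_i-\Theta_\star\phi_i\|^2+\alpha\sum_i\mathbb E\|\nu_i\|^2.$$

*The learner declines at most $(2d/\alpha)\log(1+\lambda^{-1}\sum_{\rm active}\|\phi_i\|^2)$ times.*

The third lemma is the structural fact behind the method. A filter can predict the free response to accuracy $O(V)$ while strongly attenuating noise in its arguments.

**Lemma 5.3** (A Predictive Filter of Small Norm). *Suppose Assumptions 1 and 2 hold and $T\ge N_0$. There are $p\times p$ matrices $\Theta_i,M_i$, $1\le i\le m$, with*

$$\sum_i\|\Theta_i\|_F^2\le\frac2s,\qquad\sum_i\|M_i\|_F^2\le R^{10},$$

*that have the following property. On any segment where $\mathbb E\|x_t\|^2\le R^{13}$ throughout, the residual*

$$\epsilon_t=f_t-\sum_{i=1}^m(\Theta_ih_{t-L-i}+M_iu_{t-L-i})$$

*satisfies $\mathbb E\|\epsilon_t\|^2\le12(V+1/R)$ for all $t\ge L+m$.*

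**Proposition 5.4** (Contraction). *Suppose $N_0\le N\le T$, $\Delta^2\le R^9$, and $\mathbb E\|x_t\|^2\le R^{13}$ on the segment. Then the loss $\mathcal E_K$ and the abstentions of stage $K$ satisfy*

$$\mathcal E_K\le103N(\sigma_{\rm eff}^2/\kappa+\Delta^2),\qquad\mathbb E\sum_t(1-\chi_t^K)\lesssim n^2p^2s^4\Lambda^5.$$

*Proof.*

• **Step 1) One stage halves the loss.** Suppose $\mathcal E_j<\infty$, and let $Q_j=\kappa\mathcal E_j+N(\kappa\Delta^2+2\kappa V+\sigma_z^2)$. Lemma 5.1(a) gives

$$\sum_t\big\|\mathbb E\,\eta^j_t\eta_t^{j\top}\big\|\le Q_j.$$

Apply Lemma 5.2 to each learner of stage $j+1$, using the filtration $\mathcal F_{t-L}$ along its residue class. By (2.2), the label at an active time is $f_t+\nu_t$, where

$$\nu_t=(G-D)\bar u_{t-1}+F\bar w_{t-1}+\eta^j_t.$$

This vector is centered given $\mathcal F_{t-L}$. It is measurable with respect to $\mathcal F_{t+1}$, the next $\sigma$-field of that filtration. Its three terms are orthogonal, so

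$$\sum_t\mathbb E\|\nu_t\|^2\le N(\Delta^2+2V)+pQ_j\le2pQ_j.$$

Take $\Theta_\star=(\Theta_i,M_i)_{i\le m}$ from Lemma 5.3, so that $\|\Theta_\star\|_F^2\le R^{11}$. At active times,

$$f_t-\Theta_\star\phi_t=\epsilon_t-\sum_i\Theta_i\eta^j_{t-L-i}.$$

We bound the sum over active times by summing the squared right side over all $t\ge L+m$. Since the $\eta^j_t$ are martingale differences, this gives

$$\mathbb E\sum_{\rm active}\|f_t-\Theta_\star\phi_t\|^2\le24N(V+1/R)+\frac4sQ_j.$$

Now add the bounds for the $L+1$ learners. We have $(L+1)\lambda R^{11}\le N/R$ and $8/s+2\alpha p\le1/(2\kappa)$. Therefore

$$\mathcal E_{j+1}\le50N(V+1/R)+\frac{Q_j}{2\kappa}\le\frac12\mathcal E_j+51N(\sigma_{\rm eff}^2/\kappa+\Delta^2).\tag{5.1}$$

The first claim follows from $\mathcal E_0\le NR^{17}$ and $2^{-K}\le R^{-18}$.

• **Step 2) Abstentions are rare.** Since $V\le TpR^5\le R^7$, (5.1) gives $\mathcal E_j\le R^{O(1)}$ uniformly in $j$. Hence $\mathbb E\sum_{\rm active}\|\phi_t\|^2\le R^{O(1)}$ at each stage.

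Let $\mathcal D$ be the set of times at which some learner declines. Lemma 5.2 and Jensen's inequality give

$$\mathbb E|\mathcal D|\lesssim K(L+1)\frac{pm}{\alpha}\Lambda\lesssim np^2s^3\Lambda^3.$$

If stage $j+1$ abstains at $t$, then $t\in\mathcal D$, or $t<L+m$, or stage $j$ abstains somewhere in $[t-L-m,t]$. By induction, every abstention of stage $K$ occurs at most $(K+1)(L+m)$ steps after an element of $\mathcal D\cup\{0\}$. Since $(K+1)(L+m)\lesssim ns\Lambda^2$, the second claim follows. ∎

#### 5.1.1 Proofs of Theorems 3.1 and 3.2

Unrolling (2.1) gives

$$\mathbb E\|x_t\|^2\le R^2\,\mathbb E\|x_0\|^2+2R^6,\tag{5.2}$$

which is at most $R^7$ under Assumption 2. Theorem 3.2 follows from Proposition 5.4 with $N=T$ and $\Delta=0$, because its loss is at most $\mathcal E_K+T\sigma_z^2$. We turn to Theorem 3.1.

• **Step 1) One segment.** Condition on the past at the start of a segment. Call the segment *regular* if its initial state has squared norm at most $R^{10}$ and its pilot has $\Delta^2\le R^9$. On a regular segment, (5.2) shows that Proposition 5.4 applies conditionally.

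For large $c_0$, Markov's inequality gives $\sum_t\chi_t^K\ge N/2$ with conditional probability at least $19/20$. Apply Markov's inequality also to Lemma 5.1(b). With conditional probability at least $9/10$, the segment's estimate satisfies

$$\|\hat G-G\|_F^2\le\frac{c_1\kappa^2p^3L^3}{N}(\Delta_\star^2+\Delta^2),\qquad\Delta_\star^2:=\frac{\sigma_{\rm eff}^2}{\kappa^2pL^2}.\tag{5.3}$$

The absolute constant $c_1$ does not depend on $c_0$.

• **Step 2) One round.** Call a segment *bad* if it is regular and violates (5.3). By successive conditioning, at least half of $b$ segments are bad with probability at most $2^b10^{-b/2}\le2^{-b/2}$. Summed over the rounds, this is at most $9\Lambda R^{-5}+\delta/3\le2\delta/3$. Also, (5.2) gives $\mathbb P(\max_t\|x_t\|^2>R^{10})\le R^{-2}\le\delta/3$. Exclude all these events.

Suppose more than half of a round's estimates are within distance $a$ of $G$. Then the selected ball has radius at most $2a$ and contains one of them. Its center is within $3a$ of $G$. Thus, whenever the pilot has $\Delta^2\le R^9$, the round's output satisfies (5.3) with $9c_1$ in place of $c_1$.

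• **Step 3) Iterating the pilot.** Take $c_0\ge18c_1$. Each preliminary round replaces $\Delta^2$ by at most $(\Delta_\star^2+\Delta^2)/2$. Initially $\Delta^2=\|G\|_F^2\le R^7$, and we have $R^{-2}\le\Delta_\star^2\le3R^7$. By induction, after $j$ rounds,

$$\Delta^2\le\Delta_\star^2+2^{-j}R^7\le R^9.$$

After $9\Lambda$ rounds, $\Delta^2\le2\Delta_\star^2$. The last round therefore has squared error at most $27c_1p^2L\sigma_{\rm eff}^2/N$, where $N\gtrsim T/\log(2/\delta)$.

Finally, each time step needs at most $K$ rank-one updates in dimension $2pm$. This gives the operation count. ∎

### 5.2 Lower Bounds

We build a system in which slowly moving states can imitate any small change of the outputs. Fix positive integers $k,q,d,\ell$ with

$$(k+1)\ell\le d\lfloor(q-1)/2\rfloor.\tag{5.4}$$

The input consists of $U_t\in\mathbb R^{k\times q}$ and $a_t\in\mathbb R^q$. The state consists of matrices $X^i_t\in\mathbb R^{k\times q}$, indexed by $i$ modulo $d$, and a vector $x'_t\in\mathbb R^q$. Let $J$ be the upper triangular $k\times k$ Jordan block with eigenvalue one. For $\|\Gamma\|\le1/4$, set

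$$\begin{aligned}X^i_{t+1}&=JX^{i+1}_t+\mathbf 1_{\{i=0\}}U_t+\text{noise},\\ x'_{t+1}&=(\tfrac12I+\Gamma)a_t+\text{noise},\\ y_t&=\operatorname{tr}(U_t^\top X^0_t)+a_t^\top x'_t+z_t.\end{aligned}\tag{5.5}$$

This system has $(kd+1)q$ states and $(k+1)q$ inputs. It belongs to $\mathcal C_k$, because $\|J^t\|\le\sum_{j<k}\binom tj\le(1+t)^{k-1}$. Its first Markov parameter is $\operatorname{diag}(I,\frac12I+\Gamma)$.

Given all inputs, the output vector is Gaussian, and its covariance $\Sigma_y$ does not depend on $\Gamma$. The following lemma is proved in Appendix A.

**Lemma 5.5** (Masking). *If $v\in\mathbb R^T$ is independent of $(U_t)$ and $\mathbb Ev_t^2\le1$ for all $t$, then*

$$\mathbb E\,v^\top\Sigma_y^{-1}v\le I_T:=\min\Big\{\frac T{\sigma_z^2},\ \frac{k\ell}{\sigma_z^2}+\frac{dT}{\sigma_w^2}\Big(\frac2\ell\Big)^{2k}\Big\}.$$

We now apply Assouad's method. Let $\Gamma$ be uniform on $\{\pm\varepsilon\}^{q\times q}$, where $\varepsilon^2=\min\{1/(16q^2),1/(4I_T)\}$. Changing one sign shifts the conditional mean of $y_t$ by $a_t^\top(\Gamma-\Gamma')a_{t-1}$, which has second moment $4\varepsilon^2$.

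By Lemma 5.5, the two laws of the data have Kullback–Leibler divergence at most $2\varepsilon^2I_T\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Hence any estimator gets each sign wrong with probability at least $1/4$.

The number of wrong signs is at most $q^2$ and has mean at least $q^2/4$. It is therefore at least $q^2/8$ with probability at least $1/7$. Each wrong sign contributes at least $\varepsilon^2$ to the squared error. So for some $\Gamma$,

$$\mathbb P\Big(\|\hat G-G\|_F^2\ge\min\Big\{\frac1{128},\frac{q^2}{32I_T}\Big\}\Big)\ge\frac17.\tag{5.6}$$

#### 5.2.1 Proof of Theorem 3.3

For the upper bounds take $\kappa=3$, $\delta=1/10$ and $R=10+(1+T)^k+\sigma_w^2+\sigma_z^2+\sigma_z^{-2}$. Then $1/R\le\sigma_z^2$, and

$$V\le\sigma_w^2p\sum_{t\ge0}e^{-t/\tau}(1+t)^{2k-2}\lesssim_{k,L}\sigma_w^2pn^{2k-1}.$$

Theorems 3.1 and 3.2 give (a) and the first half of (c).

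For the lower bounds take $q=\lfloor p/(k+1)\rfloor$, $d=\lfloor(n/q-1)/k\rfloor$ and the largest $\ell$ satisfying (5.4). The hypotheses ensure $d,\ell\ge1$, and

$$q\asymp_kp,\qquad d\asymp_kn/p,\qquad\ell\asymp_kn.$$

Pad (5.5) with zeros to obtain $n$ states and $p$ inputs. If $T\ge\sigma_w^2pn^{2k}/\sigma_z^2$, then $I_T\lesssim_kT/\sigma_k^2$. If also $T\ge p^2\sigma_k^2$, then (5.6) gives (b).

For (c), apply Lemma 5.5 to independent random signs to get $\mathbb E\operatorname{tr}\Sigma_y^{-1}\le I_T$. Given the inputs and all other outputs, $y_t$ has variance $1/(\Sigma_y^{-1})_{tt}$. By Cauchy–Schwarz, any online predictor satisfies

$$\mathbb E\sum_t\chi_t(y_t-\hat y_t)^2\ge\mathbb E\sum_t\frac{\chi_t}{(\Sigma_y^{-1})_{tt}}\ge\frac{(\mathbb E\sum_t\chi_t)^2}{I_T}\gtrsim_kT\sigma_k^2.\qquad∎$$

#### 5.2.2 Proof of Theorem 3.4

Take $d=1$, $\ell=4$ and $q=8k+9$, which satisfy (5.4). Then $C=I$, $B=\operatorname{diag}(I,\frac12I+\Gamma)$ and $\|A\|=\|J\|\le2$. For $T\le4^k$ we have $I_T\le4k+1\le q^2$. Thus (5.6) with $L=1$ gives the lower bound.

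With linear observations $o_t=x_t+z_t$, we have

$$o_{t+1}-Ao_t=Bu_t+w_t+z_{t+1}-Az_t.$$

The matrices $(o_{t+1}-Ao_t)u_t^\top-B$ are centered and pairwise orthogonal. Each has expected squared Frobenius norm $O(n^2)$. Averaging proves the upper bound. ∎

### 5.3 Proof of Theorem 3.5

Let $m_0=2np$. Let $\mathcal P_j$ be the compact set of real monic polynomials of degree $j$ whose roots lie in $\{1/2\le|z|\le\bar\rho\}$. Let $\mathcal S_j$ be the set of $\mathbb R^p$-valued sequences $(g_0,\dots,g_{m_0+L})$ that obey a scalar recurrence with characteristic polynomial in $\mathcal P_j$. Each $\mathcal S_j$ is a closed cone. Multiplying polynomials shows that $\mathcal S_n-\mathcal S_n\subseteq\mathcal S_{2n}$.

• **Step 1) Informative windows.** Choose a basis $v_1,\dots,v_p$ in the support of the input law. List each vector $2n$ times in a row to form $(u^\circ_0,\dots,u^\circ_{m_0-1})$.

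Suppose $g\in\mathcal S_{2n}$ and $u_j^{\circ\top}g_j=0$ for all $j<m_0$. Then each scalar sequence $v_i^\top g$ has $2n$ consecutive zeros. The recurrence has a nonzero constant coefficient, so it runs in both directions and forces $g=0$.

By compactness, there are $\gamma>0$ and a bounded neighborhood $\mathcal U$ of $u^\circ$ such that

$$\sum_{j<m_0}(u_j^\top g_j)^2\ge\gamma\|g\|^2\qquad\text{for all }u\in\mathcal U,\ g\in\mathcal S_{2n}.\tag{5.7}$$

A window of inputs lies in $\mathcal U$ with some probability $\pi_0>0$.

• **Step 2) A local predictor.** For $t\ge L+m_0$, put $t_0=t-L-m_0$. Answer at $t$ exactly when $(u_{t_0},\dots,u_{t-L-1})\in\mathcal U$. In that case choose measurably

$$\hat g\in\arg\min_{g\in\mathcal S_n}\sum_{j<m_0}(y_{t_0+j}-u_{t_0+j}^\top g_j)^2,\qquad\hat f_t=\hat g_{m_0+L}.$$

The minimum is attained by (5.7), and this defines a predictor.

Let $\Pi$ be the spectral projector of $A$ for the eigenvalues of modulus at least $1/2$. The sequence $g^\star_j=CA^j\Pi x_{t_0}$ lies in $\mathcal S_n$, by Cayley–Hamilton after padding the polynomial with roots at one.

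The process $(I-\Pi)x_t$ is stable and the window length is fixed. Hence $h_{t_0+j}-g^\star_j$ and $f_t-g^\star_{m_0+L}$ have second moments bounded uniformly in $t$. Optimality of $\hat g$ and (5.7) give

$$\gamma\|\hat g-g^\star\|^2\le4\sum_{j<m_0}\big(u_{t_0+j}^\top(h_{t_0+j}-g^\star_j)+z_{t_0+j}\big)^2.$$

Since $\mathcal U$ is bounded, $\mathcal E=O(T)$ with an instance-dependent constant.

• **Step 3) Estimation.** Use (2.4) on the whole trajectory with $D=0$. Lemma 5.1(b) gives $\mathbb E[(\sum_t\chi_t)^2\|\hat G-G\|_F^2]=O(T)$. The indicators $\chi_t$ are $m_0$-dependent, so Chebyshev's inequality gives $\mathbb P(\sum_t\chi_t<\pi_0T/2)=O(1/T)$. Markov's inequality completes the proof. ∎

## 6 Conclusion and Discussion

Strict stability is not needed to learn linear dynamics from bilinear observations. Marginally stable systems can be learned in polynomial time. The statistical cost is the process noise accumulated over a horizon proportional to the state dimension, and this cost is necessary in the worst case.

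Several questions remain. The upper and lower bounds match for fixed $k$ and $L$, and we have not determined the sharp dependence on either. The threshold $N_0$ is not optimized. For explosive systems, we lack an efficient estimator with explicit constants. Our predictor is optimal up to constants in the worst case, but we prove no regret bound against the Kalman filter of each individual system. Lastly, the lower bounds concern Gaussian inputs, and designed inputs may do better.

## A Proofs of Supporting Results

### A.1 Proof of Lemma 5.1

(a) By (2.3),

$$\eta_t=(u_tu_t^\top-I)e_t+\chi_tu_tz_t,$$

where $e_t$ and $\chi_t$ are $\mathcal F_t$-measurable. The conditional mean is therefore zero. For a unit vector $v$, Cauchy–Schwarz gives $\mathbb E[(v^\top u_t)^2(u_t^\top e_t)^2\mid\mathcal F_t]\le\kappa\|e_t\|^2$, which yields the covariance bound.

Put $g_t=\chi_t(f_t-\hat f_t+F\bar w_{t-1})$, so that $e_t=g_t+\chi_t(G-D)\bar u_{t-1}$. The vectors $\bar u_{t-1}$ and $\bar w_{t-1}$ are centered, independent of each other and independent of $\mathcal F_{t-L}$. Hence $\sum_t\mathbb E\|g_t\|^2\le\mathcal E+NV_L$, and the last claim follows.

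(b) From (2.4),

$$\Big(\sum_t\chi_t\Big)(\hat G-G)=\sum_tg_t\bar u_{t-1}^\top+\sum_t\chi_t(G-D)(\bar u_{t-1}\bar u_{t-1}^\top-I)+\sum_t\eta_t\bar u_{t-1}^\top.$$

We bound the expected squared Frobenius norm of each sum, using $\mathbb E\|\bar u_{t-1}\|^4\le\kappa p^2L^2$.

• **First sum.** The vector $g_t$ is a function of $x_0$, the noises and the inputs before time $t-L$. For each lag $1\le i\le L$, the terms $g_tu_{t-i}^\top$ are thus pairwise orthogonal. The total is at most $pL(\mathcal E+NV_L)$.

• **Second sum.** Term $t$ is $\mathcal F_t$-measurable and centered given $\mathcal F_{t-L}$. Terms at distance at least $L$ are orthogonal. The total is at most $2LN\kappa p^2L^2\Delta^2$.

• **Third sum.** The terms are martingale differences, and $g_t$ is independent of $\bar u_{t-1}$. By (a), the total is at most

$$p\sum_t\mathbb E\big[(\kappa\|e_t\|^2+\sigma_z^2)\|\bar u_{t-1}\|^2\big]\le2\kappa p^2L(\mathcal E+NV_L)+2N\kappa^2p^3L^2\Delta^2+Np^2L\sigma_z^2.\qquad∎$$

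### A.2 Proof of Lemma 5.2

We use the standard least-squares potential $\Psi=\operatorname{tr}[(\Theta-\Theta_\star)S(\Theta-\Theta_\star)^\top]$, as in [13]. At an active step let $a=\omega\phi^\top S^{-1}\phi\le\alpha$, and mark updated quantities with a plus sign. The Sherman–Morrison formula gives $\omega\phi^\top S_+^{-1}\phi=a/(1+a)$. Expanding the update then yields

$$\Psi_+-\Psi=\omega\|Y-\Theta_\star\phi\|^2-\frac{\omega}{1+a}\|Y-\Theta\phi\|^2.$$

Both $\omega$ and $a$ are $\mathcal G_i$-measurable, so

$$\mathbb E[\Psi_+\mid\mathcal G_i]+\frac{\omega\|f_i-\Theta\phi\|^2}{1+a}=\Psi+\omega\|f_i-\Theta_\star\phi\|^2+\frac{\omega a}{1+a}\mathbb E[\|\nu_i\|^2\mid\mathcal G_i].$$

Take expectations, sum over active steps and multiply by $1+\alpha\le2$. The potential is nonnegative and starts at $\lambda\|\Theta_\star\|_F^2$. Also $\omega\le1$, with equality at answered steps. This proves the first claim.

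Each declined step has $a=\alpha$, so it multiplies $\det S$ by $1+\alpha\ge e^{\alpha/2}$. The determinant never decreases, starts at $\lambda^d$, and ends at most at $(\lambda+\sum_{\rm active}\|\phi_i\|^2)^d$. This proves the second claim. ∎

### A.3 Proof of Lemma 5.3

We take the filter from an auxiliary Gaussian model with linear observations and no inputs. Let $r=6s(V+1/R)$. For $0\le t<m$, set

$$x'_{t+1}=Ax'_t+w'_t,\qquad h'_t=Cx'_t,\qquad o_t=h'_t+z'_t,$$

with independent $x'_0\sim\mathcal N(0,R^{13}I)$, $w'_t\sim\mathcal N(0,\Sigma_w)$ and $z'_t\sim\mathcal N(0,rI)$.

The stacked vector $h'$ has covariance $HH^\top$. Here $H$ is block lower triangular, with $H_{tj}=CA^{t-j}W_j^{1/2}$ for $j\le t$, where $W_0=R^{13}I$ and $W_j=\Sigma_w$ for $j\ge1$.

• **Step 1) Damping changes the determinant little.** Define $\tilde H_{tj}=e^{-(t-j)/(2\tau)}H_{tj}$. By Cauchy–Binet,

$$\det(I+HH^\top/r)=\sum_{|\mathcal I|=|\mathcal J|}r^{-|\mathcal I|}(\det H_{\mathcal I\mathcal J})^2.$$

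Consider a nonzero minor and a cut time $1\le c<m$. The rows of $\mathcal I$ with time at least $c$ are linearly independent on the columns $\mathcal J$. On the columns with time below $c$ they have rank at most $n$, because there $H_{tj}=(CA^{t-c})(A^{c-j}W_j^{1/2})$. Hence

$$\#\{\text{rows in }\mathcal I\text{ with time}\ge c\}\le n+\#\{\text{columns in }\mathcal J\text{ with time}\ge c\}.$$

Summing over $c$ shows that the sum of the row times exceeds the sum of the column times by at most $nm$. The matrix $\tilde H$ is obtained from $H$ by scaling rows and columns, so $(\det H_{\mathcal I\mathcal J})^2\le e^{nm/\tau}(\det\tilde H_{\mathcal I\mathcal J})^2$. It follows that

$$\log\det(I+HH^\top/r)\le\frac{nm}\tau+\log\det(I+\tilde H\tilde H^\top/r).$$

The first block column of $\tilde H$ has rank at most $n$ and squared norm at most $mR^{17}$. The remaining columns have total squared Frobenius norm at most $mV$. We use $\log\det(I+P+P')\le\log\det(I+P)+\operatorname{tr}P'$ for $P,P'\succeq0$, together with $m\le R$ and $r\ge1/R$. This gives

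$$\log\det(I+HH^\top/r)\le\frac{nm}\tau+n\log(1+R^{19})+\frac{mV}r\le\frac m{2s},\tag{A.1}$$

since each of the three terms is at most $m/(6s)$.

• **Step 2) Some time is predictable.** Divide the $m$ times into $m/(2s)$ consecutive blocks of length $2s$. For a block, let $P$ be the conditional covariance of its stacked $h'$ given all earlier observations. By Schur complements, the left side of (A.1) is the sum of $\log\det(I+P/r)$ over the blocks.

Some block therefore has $\det(I+P/r)\le e$, and hence $\operatorname{tr}P\le2r$. Let it start at $t_0$. Since $L\le s$, it contains the $s$ times $t_0+L,\dots,t_0+L+s-1$. One of them, say $m'+L$, has

$$\operatorname{tr}\operatorname{Cov}(h'_{m'+L}\mid o_j,\ j<t_0)\le2r/s.$$

We have $m'\ge t_0$, and further conditioning reduces a Gaussian covariance. Moreover, $h'_{m'+L}$ equals $CA^Lx'_{m'}$ plus independent later noise. Thus

$$\operatorname{tr}\operatorname{Cov}(CA^Lx'_{m'}\mid o_j,\ j<m')\le2r/s.\tag{A.2}$$

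• **Step 3) The filter.** Write the conditional mean in (A.2) as $\sum_{i=1}^{m'}\Theta_io_{m'-i}$. Put

$$\Phi_i=CA^{L+i}-\sum_{j=1}^i\Theta_jCA^{i-j}.$$

The prediction error is $\Phi_{m'}x'_0+\sum_{i=1}^{m'}(\Phi_{i-1}w'_{m'-i}-\Theta_iz'_{m'-i})$. So (A.2) reads

$$r\sum_i\|\Theta_i\|_F^2+R^{13}\|\Phi_{m'}\|_F^2+\sum_i\|\Phi_{i-1}\Sigma_w^{1/2}\|_F^2\le\frac{2r}s=12(V+1/R).\tag{A.3}$$

In particular $\sum_i\|\Theta_i\|_F^2\le2/s$.

Set $M_i=\Phi_{i-1}B$ for $i\le m'$, and $\Theta_i=M_i=0$ for $i>m'$. Then $\|M_i\|\le mR^3$, so $\sum_i\|M_i\|_F^2\le pm^3R^6\le R^{10}$. In the true system the input terms cancel, leaving

$$\epsilon_t=\Phi_{m'}x_{t-L-m'}+\sum_{i=1}^{m'}\Phi_{i-1}w_{t-L-i}.$$

These terms are orthogonal, and (A.3) bounds their total second moment. ∎

### A.4 Proof of Lemma 5.5

Given the inputs, the outputs are affine in the Gaussian noises. Hence $v^\top\Sigma_y^{-1}v$ is the minimum of

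$$\|\tilde w\|^2/\sigma_w^2+\|\tilde z\|^2/\sigma_z^2$$

over all noise shifts $(\tilde w,\tilde z)$ that change the outputs by $v$. The choice $(0,v)$ gives the first bound. For the second we build $\tilde w$ from discrete B-splines.

• **Step 1) A cheap state trajectory.** Put $Z^i_t=X_t^{i-t}$. Apart from inputs and noise, $Z^i_{t+1}=JZ^i_t$. The output at time $t$ probes $Z^{t\bmod d}_t$.

Let $\beta(z)=1+z+\dots+z^{\ell-1}$, and let $\mu_t$ be the coefficients of

$$\mu(z)=\ell^{-k}(1-z^\ell)^k\beta(z).$$

Define $\zeta_t\in\mathbb R^k$ by $\zeta_0=0$ and $\zeta_{t+1}=J\zeta_t+\mu_t\mathbf e_k$, where $\mathbf e_k$ is the last basis vector. All sequences vanish at negative times. Coordinate $i$ of $\zeta$ has generating function

$$\ell^{-k}z^{k-i+1}(1-z)^{i-1}\beta(z)^{k+1}.$$

So $\zeta_t=0$ for $t\ge(k+1)\ell$.

Let $\psi_t$ be the first coordinate of $\zeta_t$, and put $\pi_t=\sum_{b\ge0}\psi_{t-b\ell}$. The generating function of $\pi$ is $z^k(\beta(z)/\ell)^k/(1-z)$. Thus $\pi_t\in[0,1]$, and $\pi_t=1$ for $t\ge k\ell$.

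• **Step 2) Interpolation.** For each $b\ge0$ and each $i$ modulo $d$, let $c_{b,i}\in\mathbb R^q$ be the least-norm solution of

$$\zeta_{t-b\ell}^\top U_t\,c_{b,i}=\psi_{t-b\ell}\,v_t\qquad\text{for all }t<T\text{ with }t\equiv i\ (\mathrm{mod}\ d),\ \zeta_{t-b\ell}\ne0.$$

By (5.4) there are $\nu\le(q-1)/2$ equations. Divide each by $\|\zeta_{t-b\ell}\|$. The coefficient matrix $W$ is then a standard Gaussian $\nu\times q$ matrix independent of $v$, and each right side is at most $|v_t|$ in absolute value.

The inverse Wishart formula $\mathbb E(WW^\top)^{-1}=I/(q-\nu-1)$ gives $\mathbb E\|c_{b,i}\|^2\le2\nu/(q-1)$. Each time appears in at most $k+1$ of these systems. Using (5.4) again,

$$\sum_{b,i}\mathbb E\|c_{b,i}\|^2\le\frac{2(k+1)T}{q-1}\le\frac{dT}\ell.$$

• **Step 3) The cost of the shift.** Add $\sum_b\mu_{t-b\ell}\,\mathbf e_kc_{b,i}^\top$ to the noise driving $Z^i$ at time $t$. This changes $Z^i_t$ by $\sum_b\zeta_{t-b\ell}c_{b,i}^\top$, and so changes $y_t$ by $\pi_tv_t$.

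The coefficients of $\sum_bz^{b\ell}\beta(z)c_{b,i}$ have total squared norm $\ell\sum_b\|c_{b,i}\|^2$. Multiplication by $\ell^{-k}(1-z^\ell)^k$ has operator norm at most $(2/\ell)^k$. Therefore

$$\mathbb E\|\tilde w\|^2\le dT(2/\ell)^{2k}.$$

Finally, $\tilde z_t=(1-\pi_t)v_t$ supplies the rest of the change in the outputs, and $\mathbb E\|\tilde z\|^2\le k\ell$. ∎
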